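\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,latexsym}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{alemma}{Lemma}
\newenvironment{proof}{{\noindent\bf Proof:}}{\hfill$\Box$\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dist}{{\rm dist}}

\title{Subregularity of subdifferential mappings and the optimal rate of subgradient curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a proper lsc $\rho$-semiconvex function on $\R^n$ whose subdifferential is
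subregular with constant $\kappa$ relative to the set of minimizers. It has the KL
property of exponent $1/2$, and this shows that its subgradient curves approach that
set at the exponential rate $1/(2\kappa+\rho\kappa^2)$. We determine how far this rate
can be improved. The best rate valid in all dimensions is the positive root $\alpha$ of
$2\alpha^2+\rho\alpha=\kappa^{-2}$, which is $1/(\sqrt2\kappa)$ for convex functions.
In dimension $n$ the best rate is $\alpha+e^{-\Theta(n)}/\kappa$, with constants
depending on $\rho\kappa$. The slow examples come from convex hulls of shrinking
helices. As an application, we find the worst asymptotic rate, over all dimensions, of
the proximal point method with step $\lambda<1/\rho$, and of the gradient method with
step $\lambda=1/L$ when the gradient is $L$-Lipschitz. Both are determined up to a
relative error $O(\lambda/\kappa)$ as $\lambda/\kappa\to0$.
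\end{abstract}

\section{Introduction}

Let $f$ be a proper lower semicontinuous (lsc) function with minimum value $0$ and set
of minimizers $S$. Subregularity of $\partial f$ relative to $S$ is the error bound
$\dist(x,S)\le\kappa\,\dist(0,\partial f(x))$. For convex $f$, its links with quadratic
growth and with the Kurdyka--{\L}ojasiewicz (KL) property of exponent $1/2$ are well
understood \cite{Artacho08,Bolte17}. Pan and Liu \cite{PanLiu} carried the comparison
over to uniformly prox-regular functions. If $\rho$ is the constant of prox-regularity,
the proof of their Proposition 3.2 gives
\begin{equation}\label{KL}
 f(x)\le\big(\kappa+\rho\kappa^2/2\big)\,\dist^2(0,\partial f(x)).
\end{equation}
The same constant appears in \cite[Proposition 3.8]{DIL} and in \cite{Liao}.

\medskip

The main use of \eqref{KL} is to prove linear convergence. Along a subgradient curve,
\eqref{KL} and the quadratic growth that it implies give $\dist(x(t),S)=O(e^{-at})$ with
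$a=1/(2\kappa+\rho\kappa^2)$. To our knowledge this is the best rate available for
general convex or semiconvex functions. More is true under extra structure. Every rate
below $1/\kappa$ holds asymptotically for $C^2$ functions, by the results of Rebjock and
Boumal \cite{Rebjock}, and at isolated minimizers of finite-valued semiconvex
subanalytic functions, by those of Phi-Dung and Nguyen \cite{PhiDung}. Thus, already for
convex functions, the rate guaranteed by subregularity was only known to lie between
$1/(2\kappa)$ and $1/\kappa$. Worst-case analyses are available under other hypotheses,
such as a prescribed KL constant \cite{HongLing}, a restricted secant inequality
\cite{Guille}, or an error bound for a general maximal monotone operator
\cite{Luque,TaoYuan}. They do not close this gap. Nor can it be closed by improving
\eqref{KL}, whose constant is sharp (Remark \ref{rem-sharp}).

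\medskip

In Section \ref{sec3} we show that, for $\rho$-semiconvex functions, the optimal
dimension-free rate is
\begin{equation}\label{alpha}
 \alpha=\alpha(\rho,\kappa):=\frac{2}{\rho\kappa^2+\kappa\sqrt{\rho^2\kappa^2+8}},
 \qquad\mbox{the positive root of}\quad 2\alpha^2+\rho\alpha=\kappa^{-2}.
\end{equation}
So the rate obtained from \cite{PanLiu} can always be improved, by exactly the factor
$\sqrt2$ in the convex case and never by more than $3/2$. We also find the effect of the
dimension: for fixed $\rho$ and $\kappa$, the optimal rate in $\R^n$ exceeds $\alpha$ by
an amount that lies between two exponentially small functions of $n$ (Theorem
\ref{main}). That $\alpha$ is a valid rate follows from a short computation. Most of the
work goes into the slow examples, since the error bound must hold at every point and not
only along the slow curve.

\medskip

In Section \ref{sec4} we treat the proximal point and gradient methods when the step is
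small compared with $\kappa$. For instance, let $\nabla f$ be $L$-Lipschitz and let the
step be $1/L$. As $L\kappa\to\infty$, the worst asymptotic rate per iteration of the
gradient method, over all dimensions, is $(1+o(1))/(\sqrt2L\kappa)$ for convex $f$ and
$(2+o(1))/(L\kappa)^2$ without convexity. The standard estimates in \cite{Necoara} and
\cite{Karimi} have leading terms $1/(2L\kappa)$ and $1/(2L^2\kappa^2)$, respectively.

\medskip

Several of our tools come from earlier work. The sum of the objective gap and a multiple
of the squared distance is a standard Lyapunov function. Extending data to a convex
function is the basis of performance estimation \cite{Taylor}, and was used in
\cite{Durand} to realize self-contracted curves as gradient curves. Passing a
differential inequality to a convex envelope is in the spirit of \cite{Alvarez}. Helices
are described by positive definite kernels in \cite{vNS}, and a planar convex function
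with spiralling gradient curves is constructed in \cite{DHL}.

\section{Notations and preliminaries}\label{sec2}

The space $\R^n$ carries the Euclidean inner product and norm. The $C^3$ norm of a
function on an interval is the largest of the sup norms of its derivatives of order at
most three. Throughout, $\rho\ge0$ and $\kappa>0$, and $\alpha$ is given by \eqref{alpha}.
Note that $\alpha\kappa\le1/\sqrt2$.

\subsection{Semiconvexity and subregularity}

A proper function $f\!:\R^n\to(-\infty,+\infty]$ is $\rho$-semiconvex if
$h:=f+\frac\rho2\|\cdot\|^2$ is convex. Its limiting subdifferential is then
$\partial f(x)=\partial h(x)-\rho x$. Hence $v\in\partial f(x)$ if and only if
\begin{equation}\label{semi}
 f(y)\ge f(x)+\langle v,y-x\rangle-\frac\rho2\|y-x\|^2\qquad\forall y\in\R^n .
\end{equation}

\begin{definition}
The class $\F_n(\rho,\kappa)$ consists of the proper lsc $\rho$-semiconvex functions $f$
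on $\R^n$ such that $S:=\arg\min f\ne\emptyset$, $\min f=0$, and
\begin{equation}\label{EB}
 \dist(x,S)\le\kappa\|v\|\qquad\forall x\in\R^n,\ v\in\partial f(x).
\end{equation}
\end{definition}

Such a function is uniformly prox-regular and its critical set is $S$. So it satisfies
the hypotheses of \cite[Proposition 3.2]{PanLiu} at every critical point. Inequality
\eqref{KL} follows from \eqref{EB} and from \eqref{semi} with $y$ a nearest point of $S$
to $x$.

\begin{remark}\label{rem-sharp}
The constant in \eqref{KL} cannot be lowered on $\F_1(\rho,\kappa)$. Indeed, the even
function with $f(0)=0$ and $f'(x)=\max\{x/\kappa,\,1/\kappa+\rho(1-x)\}$ for $x>0$ lies
in this class and gives equality at $x=1$.
\end{remark}

\subsection{Subgradient curves and their rates}

The following facts are classical; see \cite[Chapter III]{Brezis} and \cite{Bolte10}.

\begin{lemma}\label{curve}
Let $f$ be proper, lsc, $\rho$-semiconvex and bounded below, and let
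$x^0\in{\rm dom}f$. There is a unique locally absolutely continuous curve
$x\!:[0,\infty)\to\R^n$, called a subgradient curve, with $x(0)=x^0$ and
$-\dot x(t)\in\partial f(x(t))$ for a.e.\ $t$. The function $f\circ x$ is locally
absolutely continuous, and $(f\circ x)'=-\|\dot x\|^2$ a.e.
\end{lemma}

\begin{definition}
With the convention $\log0=-\infty$, the optimal rate in dimension $n$ is
\[
 \alpha_n(\rho,\kappa):=\inf\ \liminf_{t\to\infty}\frac{-\log\dist(x(t),S)}{t},
\]
where the infimum is over all $f\in\F_n(\rho,\kappa)$ and all their subgradient curves.
\end{definition}

The function $\|\cdot\|^2/(2\kappa)$ shows that $\alpha_n\le1/\kappa$. Replacing $f$ by
$\kappa f$ gives $\kappa\alpha_n(\rho,\kappa)=\alpha_n(\rho\kappa,1)$, and $\alpha$
scales in the same way. So we may assume $\kappa=1$ in proofs.

\section{Subregularity and the rate of subgradient curves}\label{sec3}

We first bound $\alpha_n$ from below, and then construct slow curves to bound it from
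above.

\subsection{The case that the dimension is arbitrary}

\begin{proposition}\label{prop-upper}
Let $x$ be a subgradient curve of $f\in\F_n(\rho,\kappa)$. Put $F(t):=f(x(t))$,
$D(t):=\dist^2(x(t),S)$ and $V:=F+\alpha D$. Then $e^{2\alpha t}V(t)$ is nonincreasing.
In particular, $\alpha_n(\rho,\kappa)\ge\alpha$.
\end{proposition}
\begin{proof}
Write $v:=-\dot x$. The function $D$ is locally absolutely continuous. Let $t>0$ be a
time at which $x$ and $D$ are differentiable and $v(t)\in\partial f(x(t))$, and let $y$ be
a nearest point of $S$ to $x(t)$. Since $D\le\|x(\cdot)-y\|^2$ with equality at $t$, we
have $D'(t)=-2\langle v(t),x(t)-y\rangle$. By \eqref{semi} and \eqref{EB}, the functions
\[
 p:=\rho D-2F-D'\qquad\mbox{and}\qquad q:=\|v\|^2-D/\kappa^2
\]
are therefore nonnegative a.e. From $F'=-\|v\|^2$ and
$\kappa^{-2}-\alpha\rho=2\alpha^2$ we get
\begin{equation}\label{defect}
 V'=-2\alpha V-q-\alpha p\qquad\mbox{a.e.},
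\end{equation}
which proves the claim.
\end{proof}

\begin{remark}
The argument is local. Let a proper lsc $f$ satisfy the hypotheses of
\cite[Proposition 3.2]{PanLiu} at a critical point $\overline x$: uniform prox-regularity
with constant $\rho$, subregularity with constant $\kappa$, and $f\le f(\overline x)$ at
nearby critical points. Let $x$ solve $-\dot x\in\partial f(x)$, with $f\circ x$ locally
absolutely continuous, $x(t)\to\overline x$ and $f(x(t))\to f(\overline x)$. Take
$F=f\circ x-f(\overline x)$ and let $S$ be the closure of the critical set. For large $t$,
prox-regularity gives $F'=-\|\dot x\|^2$ a.e., so $F\ge0$, and the nearest points $y$
satisfy $f(y)\le f(\overline x)$. The same proof then gives
$\dist(x(t),S)=O(e^{-\alpha t})$.
\end{remark}

\subsection{The case that the dimension is fixed}

If $p$ and $q$ in \eqref{defect} are very small, then positions of the curve at well
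separated times, seen from a minimizer, make angles that are at least almost right. There
is room for only $O(n)$ such directions in $\R^n$, and this forces a gain.

\begin{proposition}\label{prop-gain}
There is $C>0$, depending only on $\rho\kappa$, such that
$\alpha_n(\rho,\kappa)\ge\alpha+e^{-Cn}/\kappa$ for all $n\ge1$.
\end{proposition}
\begin{proof}
Let $\kappa=1$ and keep the notation of the previous proof. Let $\ell\ge2$ be a constant
depending only on $\rho$, to be chosen below, and set
\[
 K:=2+\rho/2,\qquad T:=(4n+1)\ell,\qquad
 \eta:=\frac{\alpha}{4K}\,e^{-(\rho+2\alpha)T}.
\]
It suffices to prove that
\begin{equation}\label{window}
 V(t_*+T)\le(1-\eta)e^{-2\alpha T}V(t_*)\qquad\forall t_*\ge0,
\end{equation}
since this gives $\alpha_n\ge\alpha+\eta/(2T)$.

Suppose that \eqref{window} fails. After a shift of time and a replacement of $f$ by
$c^{-2}f(c\,\cdot)$, we may assume that $t_*=0$ and $V(0)=1$. By \eqref{defect},
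\begin{equation}\label{small}
 \int_0^Te^{2\alpha t}(q+\alpha p)\,dt<\eta
 \qquad\mbox{and}\qquad
 \tfrac12e^{-2\alpha t}\le V(t)\le e^{-2\alpha t}\ \ \mbox{on }[0,T].
\end{equation}
Inequality \eqref{KL} gives $V\le K(D+q)$ a.e. Hence for $i=0,\dots,4n$ we can choose
$t_i\in[i\ell,i\ell+1]$ at which this inequality holds and
$e^{2\alpha t_i}q(t_i)\le\eta$. Since $\eta\le1/(4K)$, it follows that
\begin{equation}\label{Dlow}
 D(t_i)\ge e^{-2\alpha t_i}/(4K).
\end{equation}

Fix a nearest point $y$ of $S$ to $x(0)$, and put
\[
 z:=x-y,\qquad R:=\|z\|^2,\qquad \delta:=\langle v,z\rangle+\tfrac\rho2R-F .
\]
Then $R\ge D$, $R(0)=D(0)$, and $\delta\ge0$ a.e.\ by \eqref{semi}. Since
$R'=\rho R-2F-2\delta$, we have $(R-D)'=\rho(R-D)+p-2\delta$. So, for $t\le T$,
\[
 e^{-\rho t}\big(R(t)-D(t)\big)+2\int_0^te^{-\rho r}\delta(r)\,dr
 =\int_0^te^{-\rho r}p(r)\,dr\le\frac\eta\alpha\le e^{-(\rho+2\alpha)T}.
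\]
Together with \eqref{small}, this gives
\begin{equation}\label{Rup}
 \int_0^T\delta(r)\,dr\le e^{-2\alpha T}
 \qquad\mbox{and}\qquad
 R(t)\le(1+1/\alpha)e^{-2\alpha t}\ \ \mbox{on }[0,T].
\end{equation}

Now let $0\le t\le s\le T$. For a.e.\ $r$, inequality \eqref{semi} at $x(r)$, tested at
$x(s)$, reads
\[
 \langle v(r)+\rho z(r),z(s)\rangle\le F(s)+\tfrac\rho2R(s)+\delta(r).
\]
After multiplication by $e^{-\rho(r-t)}$, the left side is the derivative in $r$ of
$-e^{-\rho(r-t)}\langle z(r),z(s)\rangle$. Integrating over $[t,s]$ and using
\eqref{small} and \eqref{Rup}, we obtain
\[
 \langle z(t),z(s)\rangle
 \le R(s)+(s-t)\big(F(s)+\tfrac\rho2R(s)\big)+e^{-2\alpha T}
 \le C_1(1+s-t)e^{-2\alpha s},
\]
where $C_1$ depends only on $\rho$. By \eqref{Dlow}, the unit vectors
$w_i:=z(t_i)/\|z(t_i)\|$ satisfy
\[
 \langle w_i,w_j\rangle\le4KC_1\big(1+|t_i-t_j|\big)e^{-\alpha|t_i-t_j|}.
\]
As $|t_i-t_j|\ge|i-j|\ell/2$, we can choose $\ell$, depending only on $\rho$, so that
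$\sum_{j\ne i}\max\{\langle w_i,w_j\rangle,0\}\le1$ for every $i$. There are $4n+1$ such
vectors, contrary to Lemma \ref{obtuse} of the Appendix. This proves \eqref{window}.
\end{proof}

\subsection{The case that the curve is a helix}

The next lemma reduces the construction of a function in $\F_n(\rho,\kappa)$ to that of
a curve. Its condition (b) says that the curve is self-contracted. This is what carries
the error bound from the curve to the whole space.

\begin{lemma}\label{hull}
Let $x\!:[0,\infty)\to\R^n$ be continuous and piecewise $C^1$, with right derivative
$\dot x$. Suppose that $x(t)\to0$, that $\varphi(t):=\int_t^\infty\|\dot x(r)\|^2dr$ is
finite, and that for all $s\ge t\ge0$,
\[
 {\rm(a)}\ \ \|x(t)\|\le\kappa\|\dot x(t)\|,\qquad\qquad
 {\rm(b)}\ \ \langle\dot x(t),x(s)-x(t)\rangle\ge0 .
\]
Put $H:=\varphi+\frac\rho2\|x\|^2$, and let $x,\varphi,H$ vanish at $t=\infty$. Define
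\[
 h(z):=\min\Big\{\sum_i\mu_iH(t_i)\ \Big|\ \sum_i\mu_ix(t_i)=z\Big\},\qquad
 f:=h-\frac\rho2\|\cdot\|^2,
\]
where the minimum is over finite convex combinations with $t_i\in[0,\infty]$, and
$\min\emptyset=+\infty$. Then $f\in\F_n(\rho,\kappa)$ with $S=\{0\}$. Moreover,
$v\in\partial f(x(t))$ whenever
\begin{equation}\label{support}
 H(s)\ge H(t)+\langle v+\rho x(t),x(s)-x(t)\rangle\qquad\forall s\ge0 .
\end{equation}
\end{lemma}
\begin{proof}
The set $\{(x(t),H(t))\,|\,t\in[0,\infty]\}$ is compact, and so is its convex hull. Hence
the minimum is attained and $h$ is proper, lsc and convex. Let $z\in{\rm dom}\,h$, and take
an optimal combination with all $\mu_i>0$. Then
\[
 f(z)=\sum_i\mu_i\Big(\varphi(t_i)+\frac\rho2\|x(t_i)-z\|^2\Big)\ge0 .
\]
Clearly $f(0)=0$. Since $\varphi(t)=0$ forces $x(t)=0$, we get $S=\{0\}$.

Let $z\ne0$ and $v\in\partial f(z)$, and put $t:=\min_it_i<\infty$. Letting $s\to\infty$
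in (b) shows that $\|x(\cdot)\|$ is nonincreasing. Thus $\|x(t)\|\ge\|z\|>0$, and
$\dot x(t)\ne0$ by (a). The affine function $l:=h(z)+\langle v+\rho z,\cdot-z\rangle$
satisfies $l(x(s))\le h(x(s))\le H(s)$ for all $s$. Averaging with the weights $\mu_i$
shows that $l(x(t_i))=H(t_i)$ for every $i$. Comparing right derivatives at $s=t$, we get
\[
 \langle v+\rho z,\dot x(t)\rangle\le-\|\dot x(t)\|^2+\rho\langle x(t),\dot x(t)\rangle .
\]
Since all $t_i\ge t$, condition (b) gives $\langle\dot x(t),z-x(t)\rangle\ge0$. Hence
$-\langle v,\dot x(t)\rangle\ge\|\dot x(t)\|^2$, and
\[
 \kappa\|v\|\ge\kappa\|\dot x(t)\|\ge\|x(t)\|\ge\|z\| .
\]
This is \eqref{EB}. Finally, under \eqref{support} the affine function
$H(t)+\langle v+\rho x(t),\cdot-x(t)\rangle$ is a minorant of $h$. Its value at $x(t)$ is
$H(t)\ge h(x(t))$, so $v+\rho x(t)\in\partial h(x(t))$.
\end{proof}

By a \emph{kernel of degree $m$} we mean a function
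$k(s)=\sum_{j=0}^mc_j\cos(j\omega s)$ with $\omega>0$, $c_j\ge0$ and $\sum_jc_j=1$. With
it we associate the curve
\[
 w(t):=\big(\sqrt{c_0},\sqrt{c_1}\cos\omega t,\sqrt{c_1}\sin\omega t,\dots,
 \sqrt{c_m}\cos m\omega t,\sqrt{c_m}\sin m\omega t\big),\qquad t\in\R,
\]
regarded as a curve in $\R^n$ for any $n\ge2m+1$. Then
$\langle w(s),w(t)\rangle=k(s-t)$, and there are orthogonal matrices $O_t$ with
$w(s+t)=O_tw(s)$. With $M:=-k''(0)=\|\dot w\|^2$, we have $|k|\le1$ and
$|k'|\le\sqrt M$. For $a>0$, our helix is $x(t):=e^{-at}w(t)$.

\begin{lemma}\label{helix}
Suppose that $a^2+M\ge1$ and
\begin{equation}\label{contract}
 ak(s)+k'(s)\le ae^{as}\qquad\forall s\ge0 .
\end{equation}
Then Lemma \ref{hull} applies to the helix with $\kappa=1$ and gives a function
$f\in\F_n(\rho,1)$. For $v\in\R^n$, define
\[
 u(s):=\langle v+\rho w(0),w(s)\rangle,\qquad
 A:=\frac{a^2+a\rho+M}{2a},\qquad B:=u(0)-A,
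\]
and $\xi(s):=Ae^{-as}+Be^{as}-u(s)$. Then
\begin{itemize}
\item[(i)] $\xi(0)=0$ and $\xi'(0)=-\langle v,\dot x(0)\rangle-(a^2+M)$;
\item[(ii)] if $\xi\ge0$ on $\R$, then $e^{-at}O_tv\in\partial f(x(t))$ for all $t\ge0$.
\end{itemize}
\end{lemma}
\begin{proof}
We have $\|\dot x(t)\|^2=(a^2+M)e^{-2at}$. This gives (a) and $H(t)=Ae^{-2at}$, a formula
that we use for all real $t$. Also
\begin{equation}\label{inner}
 \langle-\dot x(0),w(s)\rangle=ak(s)+k'(s),
\end{equation}
so \eqref{contract} is condition (b) at $t=0$. Next,
\[
 e^{-as}\xi(s)=H(s)-H(0)-\langle v+\rho x(0),x(s)-x(0)\rangle .
\]
Evaluating and differentiating at $s=0$ gives (i). If $\xi\ge0$, this identity gives
\eqref{support} at $t=0$ for all real $s$. Both (b) and \eqref{support} pass to other $t$
because $x(s+t)=e^{-at}O_tx(s)$ and $H(s+t)=e^{-2at}H(s)$.
\end{proof}

We shall take $k$ close to a Gaussian, for which the sign of $\xi$ is settled by the
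following fact.

\begin{lemma}\label{logconcave}
Let $A>0$ and $B\ge0$. Let $u\!:\R\to\R$ be smooth, and suppose that $\{u>0\}$ is an
interval on which $(\log u)''<0$. If $\xi(s)=Ae^{-as}+Be^{as}-u(s)$ satisfies
$\xi(0)=\xi'(0)=0$, then $\xi''(0)>0$ and $\xi(s)>0$ for all $s\ne0$.
\end{lemma}
\begin{proof}
We have $u(0)=A+B>0$, and the function $\log(Ae^{-as}+Be^{as})$ is convex. So on
$\{u>0\}$ its difference with $\log u$ has positive second derivative and a double zero
at $0$. Outside $\{u>0\}$, the positivity of $\xi$ is clear.
\end{proof}

\begin{proposition}\label{prop-lower}
There are $c,C>0$, depending only on $\rho\kappa$, with the following property. For each
$n\ge1$ there are $f\in\F_n(\rho,\kappa)$ with $S=\{0\}$ and a subgradient curve of $f$
with $\|x(t)\|=e^{-at}$ for all $t\ge0$, where $a\le\alpha+Ce^{-cn}/\kappa$.
\end{proposition}
\begin{proof}
Let $\kappa=1$. The function $\frac12\|\cdot\|^2$ covers any bounded range of $n$, so we
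may assume that $m:=\lfloor(n-1)/2\rfloor$ is large. Set
\begin{equation}\label{MU}
 M:=1-\alpha^2=\alpha(\alpha+\rho),\qquad \gamma(s):=e^{-Ms^2/2},\qquad
 U:=2\alpha+\rho+1 .
\end{equation}
Let $a\in[\alpha,2\alpha]$, so that $a^2+M\ge1$, and let $k$ be a kernel with
$k''(0)=-M$. Take $v=-\dot x(0)$ in the formulas of Lemma \ref{helix}. By \eqref{inner},
$u=(a+\rho)k+k'$. Therefore $\xi(0)=\xi'(0)=0$, and
\begin{equation}\label{AB}
 |u|\le U,\qquad A\ge\frac\alpha2,\qquad
 B=a+\rho-A=\frac{(a-\alpha)(a+\alpha+\rho)}{2a}\ge\frac{a-\alpha}2 .
\end{equation}

Let $\xi_\gamma$ be the function obtained from $\xi$ by putting $\gamma$ in place of $k$.
The corresponding $u$ is $(a+\rho-Ms)\gamma(s)$, and Lemma \ref{logconcave} applies to it.
So $\xi_\gamma(s)/s^2$ extends to a positive continuous function of
$(a,s)\in[\alpha,2\alpha]\times\R$. Let $s_0$ be given by Lemma \ref{kernel} of the
Appendix for $I=[\alpha+\rho,2\alpha+\rho]$. Choose $R\ge s_0$ with
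$\alpha e^{\alpha R}\ge2U$, and then $c_1>0$ with $\xi_\gamma(s)\ge c_1s^2$ for all
$|s|\le R$ and $a\in[\alpha,2\alpha]$. Put $\delta:=\min\{c_1,\alpha^2\}/U$. Lemma
\ref{kernel} gives $c_2>0$ and, for all large $m$, a kernel $k$ of degree $m$ such that
\[
 k''(0)=-M,\qquad \|k-\gamma\|_{C^3[-R,R]}\le\delta,\qquad u\le0\ \mbox{ on }[s_0,c_2m].
\]
Finally let $a:=\alpha+2Ue^{-\alpha c_2m}$, which is at most $2\alpha$ for large $m$.

We check \eqref{contract}. For $s\ge0$ we have $a\gamma+\gamma'=(a-Ms)\gamma\le a$, and
$ak+k'$ agrees with this function at $0$. So on $[0,R]$,
\[
 ak(s)+k'(s)\le a+U\delta s\le a+a^2s\le ae^{as}.
\]
For $s\ge R$ we have $ak+k'\le U\le ae^{as}$.

We check that $\xi\ge0$. On $[-R,R]$, the function $\xi-\xi_\gamma$ has a double zero at
$0$ and second derivative at most $U\delta$ in absolute value. So
$\xi(s)\ge(c_1-U\delta/2)s^2\ge0$ there. For $s\le-R$ we have $Ae^{-as}\ge U\ge u(s)$. On
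$[R,c_2m]$ we have $u\le0$. For $s\ge c_2m$, \eqref{AB} and the choice of $a$ give
$Be^{as}\ge U\ge u(s)$.

By Lemma \ref{helix}, $-\dot x(t)=e^{-at}O_tv\in\partial f(x(t))$ for all $t\ge0$. Thus the
helix is the required subgradient curve.
\end{proof}

Propositions \ref{prop-upper}--\ref{prop-lower} together give the main result.

\begin{theorem}\label{main}
For all $\rho\ge0$ and $\kappa>0$ there are $c,C>0$, depending only on $\rho\kappa$, such
that
\[
 e^{-Cn}\le\kappa\big(\alpha_n(\rho,\kappa)-\alpha(\rho,\kappa)\big)\le Ce^{-cn}
 \qquad\forall n\ge1 .
\]
In particular, $\inf_n\alpha_n(\rho,\kappa)=\alpha(\rho,\kappa)$, and the infimum is
attained in no dimension. For convex functions it equals $1/(\sqrt2\kappa)$.
\end{theorem}

\begin{remark}
The ratio of $\alpha$ to the rate $1/(2\kappa+\rho\kappa^2)$ given by \eqref{KL} is
$1+2\alpha\kappa(1-\alpha\kappa)$. It is $\sqrt2$ at $\rho=0$, takes its maximum $3/2$ at
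$\rho\kappa=1$, and tends to $1$ as $\rho\kappa\to\infty$. So, in the dimension-free
setting, the term $\rho\kappa^2/2$ of \eqref{KL} describes a real slowdown with the right
leading constant, even when the minimizer is unique.
\end{remark}

\section{Application of main result}\label{sec4}

Let $\lambda>0$ with $\lambda\rho<1$. For $f\in\F_n(\rho,\kappa)$, the proximal point
method is
\[
 x^{i+1}={\rm prox}_{\lambda f}(x^i):=\mathop{\arg\min}_y
 \Big\{f(y)+\frac1{2\lambda}\|y-x^i\|^2\Big\},
\]
or equivalently $(x^i-x^{i+1})/\lambda\in\partial f(x^{i+1})$. The \emph{rate} of a
sequence is $\liminf_{i\to\infty}-\frac1i\log\dist(x^i,S)$. Let
$\beta(\rho,\kappa,\lambda)$ be the infimum of the rates of proximal point sequences, over
all $n$, all $f\in\F_n(\rho,\kappa)$ and all starting points.

\begin{theorem}\label{ppa}
There are absolute constants $\tau_0,C>0$ such that, if $\lambda\rho<1$ and
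$\tau:=\lambda/\kappa\le\tau_0$, then
\[
 (1-3\tau)\,\lambda\alpha(\rho,\kappa)\le\beta(\rho,\kappa,\lambda)
 \le(1+C\tau)\,\lambda\alpha(\rho,\kappa).
\]
\end{theorem}
\begin{proof}
By scaling, let $\kappa=1$, so that $\tau=\lambda$.

For the first inequality, write $F_i:=f(x^i)$ and $D_i:=\dist^2(x^i,S)$, and fix $i\ge1$.
For $0<s\le\lambda$ let $y_s:={\rm prox}_{sf}(x^i)$ and
$v_s:=(x^i-y_s)/s\in\partial f(y_s)$. By \eqref{EB},
$\sqrt{D_i}\le\dist(y_s,S)+s\|v_s\|\le(1+\lambda)\|v_s\|$. De Giorgi's identity
\cite[Theorem 3.1.4]{AGS} then gives
\begin{equation}\label{disc1}
 F_i-F_{i+1}=\frac\lambda2\|v_\lambda\|^2+\frac12\int_0^\lambda\|v_s\|^2ds
 \ge\frac{\lambda D_i}{(1+\lambda)^2}.
\end{equation}
If $y$ is a nearest point of $S$ to $x^i$, then by \eqref{semi},
\begin{equation}\label{disc2}
 D_i\ge\|x^{i+1}-y\|^2+2\lambda\langle v_\lambda,x^{i+1}-y\rangle
 \ge(1-\lambda\rho)D_{i+1}+2\lambda F_{i+1}.
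\end{equation}
Let $\mu:=\alpha(\rho,1+\lambda)$ and $b:=\mu(1-\lambda\rho)/(1+2\lambda\mu)>0$. Add $\mu$
times \eqref{disc2} to \eqref{disc1} and use $2\mu^2+\rho\mu=(1+\lambda)^{-2}$. This gives
\[
 (1+2\lambda\mu)(F_{i+1}+bD_{i+1})\le F_i+\mu(1-\lambda\rho-2\lambda\mu)D_i\le F_i+bD_i .
\]
By \eqref{alpha}, $\alpha/(1+\lambda)^2\le\mu\le1$. Hence, for $\lambda\le1$,
\[
 \beta\ge\tfrac12\log(1+2\lambda\mu)\ge\lambda\mu(1-\lambda)\ge(1-3\lambda)\lambda\alpha .
\]

For the second inequality we sample a helix at equally spaced times. Let $M$ and $\gamma$
be as in \eqref{MU}, and let $a:=\alpha(1+K\lambda)$. The absolute constant $K$ is chosen
below, and then $\tau_0$ is reduced so that $K\tau_0\le1$. Thus $a\in[\alpha,2\alpha]$.
Since $a\le2$, $M\le1$ and $a^2+M\ge1$, the $O(\cdot)$ terms below have absolute constants,
independent of $K$ and $\rho$. For a kernel $k$ with $k''(0)=-M$ and for $\theta>0$, take
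$v:=(x(-\theta)-x(0))/\lambda$ in Lemma \ref{helix}. Then
\begin{equation}\label{udisc}
 u(s)=\big[e^{a\theta}k(s+\theta)-(1-\lambda\rho)k(s)\big]/\lambda .
\end{equation}
By \eqref{inner}, the condition $\xi'(0)=0$ is the equation
\begin{equation}\label{theta}
 \Psi(\theta):=e^{a\theta}\big(ak(\theta)-k'(\theta)\big)-a=\lambda(a^2+M).
\end{equation}

First put $\gamma$ in place of $k$ in these formulas. Then $\Psi(0)=0$ and
$\Psi'(\theta)=a^2+M+O(\theta)$. So for small $\tau_0$, equation \eqref{theta} has a
solution $\theta=\lambda+O(\lambda^2)$ with $\Psi'(\theta)>0$. Formula \eqref{udisc}
becomes
\[
 u(s)=\frac{\gamma(s)}\lambda
 \Big[e^{a\theta}\gamma(\theta)\,e^{-M\theta s}-(1-\lambda\rho)\Big].
\]
In particular $u(0)=a+\rho+O(\lambda)$. Using the expression for $a+\rho-A$ in \eqref{AB}
and $\alpha(2\alpha+\rho)=1$, we find
\[
 B=\frac{K\lambda\alpha(a+\alpha+\rho)}{2a}+O(\lambda)\ge\frac{K\lambda}4+O(\lambda).
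\]
Fix $K$ so that $B>0$. The bracket in the formula for $u$ is positive on a half-line and
is log-concave there. So Lemma \ref{logconcave} gives $\xi''(0)>0$ and $\xi(s)>0$ for
$s\ne0$.

Now fix $\rho$ and $\lambda$. By Lemma \ref{kernel} there are kernels $k_j$ with
$k_j''(0)=-M$ that converge to $\gamma$ in $C^3$ on compact sets. For large $j$ they
satisfy \eqref{contract}, as shown in the proof of Proposition \ref{prop-lower}. Since
$\Psi'(\theta)>0$, equation \eqref{theta} for $k_j$ has a solution $\theta_j$ for large
$j$, with $\theta_j\to\theta$. Let $u_j,B_j,\xi_j$ be the corresponding quantities. The
$u_j$ are uniformly bounded on $\R$ and $B_j\to B>0$, so for large $j$ we have $\xi_j>0$
outside a fixed compact interval. On that interval $\xi_j\to\xi$ in $C^2$, and
$\xi_j(0)=\xi_j'(0)=0$. Hence $\xi_j\ge0$ on $\R$ for large $j$. For the associated helix
and function $f$, Lemma \ref{helix}(ii) gives
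\[
 \big(x(t-\theta_j)-x(t)\big)/\lambda\in\partial f(x(t))\qquad\forall t\ge0 .
\]
So $x^i:=x(i\theta_j)$ is a proximal point sequence, and its rate is $a\theta_j$. Letting
$j\to\infty$, we obtain $\beta\le a\theta\le(1+C\lambda)\lambda\alpha$.
\end{proof}

\begin{corollary}\label{gd}
Let $L>0$ and $0\le\rho\le L$. Consider the gradient method
$x^{i+1}=x^i-\nabla f(x^i)/L$ on the functions $f\in\F_n(\rho,\kappa)$ with $L$-Lipschitz
gradient. As $L\kappa\to\infty$, the infimum of its rates over all $n$, $f$ and $x^0$ is
\[
 \Big(1+O\Big(\frac1{L\kappa}\Big)\Big)\,\frac1L\,
 \alpha\Big(\frac{\rho L}{\rho+L},\kappa\Big),
\]
uniformly in $\rho$. The leading term is $1/(\sqrt2L\kappa)$ for $\rho=0$ and
$2/(L\kappa)^2$ for $\rho=L$.
\end{corollary}
\begin{proof}
Let $\lambda:=1/L$ and $\widetilde\rho:=\rho L/(\rho+L)$, so that
$\lambda\widetilde\rho\le1/2$. A proper lsc function $g$ is $\widetilde\rho$-semiconvex
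exactly when $g+\frac L2\|\cdot\|^2$ is strongly convex with modulus $L^2/(L+\rho)$. Its
Moreau envelope $f(x):=\min_y\{g(y)+\frac L2\|y-x\|^2\}$ satisfies
\[
 \tfrac L2\|x\|^2-f(x)=\big(g+\tfrac L2\|\cdot\|^2\big)^*(Lx).
\]
A proper lsc convex function is strongly convex with modulus $\sigma$ if and only if its
conjugate has a $(1/\sigma)$-Lipschitz gradient \cite[Proposition 12.60]{RW}. So
$g\mapsto f$ is a bijection onto the functions $f$ for which $\frac L2\|\cdot\|^2-f$ is
convex with $(L+\rho)$-Lipschitz gradient. These are the $\rho$-semiconvex functions with
$L$-Lipschitz gradient.

The functions $f$ and $g$ have the same minimum value and the same minimizers, and
$v=\nabla f(x)$ if and only if $v\in\partial g(x-\lambda v)$. Hence the gradient method for
$f$ is the proximal point method for $g$, and the best constants in \eqref{EB} for $f$ and
$g$ differ by at most $\lambda$. The infimum in question therefore lies between
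$\beta(\widetilde\rho,\kappa+\lambda,\lambda)$ and
$\beta(\widetilde\rho,\kappa-\lambda,\lambda)$. The result follows from Theorem \ref{ppa}
and \eqref{alpha}.
\end{proof}

On finite time intervals, the rate $1/(\sqrt2\kappa)$ is already seen on linear programs.

\begin{example}\label{lp}
Let $\rho=0$, $a>1/(\sqrt2\kappa)$, $\delta>0$ and $q:=e^{-2a\delta}$. Equip $\R^N$ with
the inner product $\sum_iq^ix_iy_i$, and let $x_i(t):=\max\{i\delta-t,0\}$. For
$t\in[j\delta,(j+1)\delta)$ with $j<N$,
\[
 \frac{\|x(t)\|^2}{\|\dot x(t)\|^2}
 \le\delta^2\,\frac{\sum_{i=1}^{N-j}i^2q^i}{\sum_{i=1}^{N-j}q^i}
 \le\frac{\delta^2(1+q)}{(1-q)^2}.
\]
The right side tends to $1/(2a^2)<\kappa^2$ as $\delta\to0$. Fix $\delta$ so small that
condition (a) of Lemma \ref{hull} holds for every $N$. Condition (b) holds because all
coordinates are nonincreasing. Here $H(t)=\sum_iq^ix_i(t)$, so the function
$f\in\F_N(0,\kappa)$ of Lemma \ref{hull} is the linear function $\sum_iq^ix_i$ restricted
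to the simplex with vertices $x(j\delta)$, $0\le j\le N$. For $v=-\dot x(t)$, the two sides
of \eqref{support} differ by $\sum_{i\delta\le t}q^ix_i(s)\ge0$. Thus $x$ is a subgradient
curve of $f$. For each fixed $j$, we have $\|x(j\delta)\|/\|x(0)\|\to e^{-aj\delta}$ as
$N\to\infty$. Consequently, no estimate $\dist(x(t),S)\le Ce^{-a't}\dist(x(0),S)$ with
fixed $C$ and $a'>1/(\sqrt2\kappa)$ holds for all linear programs satisfying \eqref{EB}.
\end{example}

\section{Conclusions}

For $\rho$-semiconvex functions, subregularity with constant $\kappa$ relative to the set
of minimizers gives a strictly better rate for subgradient curves than the one read off
from the sharp KL inequality \eqref{KL}. We found the optimal dimension-free rate, and
showed that a fixed dimension improves it by an exponentially small amount. For the
proximal point and gradient methods, we found the leading term of the worst rate when the
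step is small compared with $\kappa$. We have not determined the exact value of $\alpha_n$
in a given dimension $n\ge2$, nor the exact discrete rate for a given ratio
$\lambda/\kappa$.

\bigskip
\noindent
{\bf Appendix}

\medskip
The first lemma is a robust form of the classical bound on the number of vectors with
pairwise nonacute angles \cite{Rankin}.

\begin{alemma}\label{obtuse}
Let $w_1,\dots,w_N$ be unit vectors in $\R^n$ with
$\sum_{j\ne i}\max\{\langle w_i,w_j\rangle,0\}\le1$ for every $i$. Then $N\le4n$.
\end{alemma}
\begin{proof}
Write the Gram matrix as $G=I+P-Q$, where $P$ and $Q$ contain the positive and negative
parts of its off-diagonal entries. The symmetric matrix $P$ has row sums at most $1$, so
$\|P\|\le1$. For a unit vector $z\in\R^N$, let $|z|$ be the vector of absolute values of
its entries. Since $Q$ has nonnegative entries and $G$ is positive semidefinite,
\[
 |\langle z,Qz\rangle|\le\langle|z|,Q|z|\rangle\le\langle|z|,(I+P)|z|\rangle\le2 .
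\]
So $\|G\|\le4$, and $N={\rm tr}\,G\le4\,{\rm rank}\,G\le4n$.
\end{proof}

\begin{alemma}\label{kernel}
Let $M>0$ and $\gamma(s)=e^{-Ms^2/2}$, and let $I\subset(0,\infty)$ be a compact interval.
There is $s_0>0$ with the following property. For all $R,\delta>0$ there is $c>0$ such
that, for every large $m$, some kernel $k$ of degree $m$ satisfies
\[
 k''(0)=-M,\qquad \|k-\gamma\|_{C^3[-R,R]}\le\delta,\qquad
 bk+k'\le0\ \mbox{ on }[s_0,cm]\ \ \forall b\in I .
\]
\end{alemma}
\begin{proof}
By rescaling $s$, let $M=1$. We give $\gamma$ a small negative tail, cut off its high
frequencies, and then periodize it. For an even integrable function $\sigma$, write
$\widehat\sigma(s):=\int_\R\sigma(\omega)\cos(\omega s)\,d\omega$. Let
$\sigma_0(\omega):=e^{-\omega^2/2}/\sqrt{2\pi}$, so that $\widehat\sigma_0=\gamma$, and let
$\sigma_1(\omega):=|\omega|\sigma_0(\omega)$. Integration by parts on $(0,\infty)$ gives
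\[
 \widehat\sigma_1(s)=-2\sigma_0(0)s^{-2}+O(|s|^{-3}),\qquad
 \widehat\sigma_1'(s)=O(|s|^{-3})\qquad(|s|\to\infty).
\]
Put $J:=[\frac12\min I,2\max I]$. Choose $r_0\ge\max J$ and $c_0>0$ such that
$b\widehat\sigma_1+\widehat\sigma_1'\le-2c_0s^{-2}$ for $|s|\ge r_0$ and $b\in J$. Set
$s_0:=2r_0$.

Let $\eta>0$. For $b\in J$, the function $b\gamma+\gamma'=(b-s)\gamma$ is nonpositive for
$s\ge r_0$. It is at most $\eta c_0s^{-2}$ for $s\le-r_1$, where $r_1\ge r_0$ depends on
$\eta$. Take a smooth even function $\zeta\!:\R\to[0,1]$ that is supported in $[-1,1]$ and
equals $1$ near $0$, and put
\[
 \sigma:=(\sigma_0+\eta\sigma_1)\,\zeta(\cdot/\Omega).
\]
As $\Omega\to\infty$, the difference $\sigma_0+\eta\sigma_1-\sigma$ tends to $0$ in the
Schwartz space, and so does its transform. Hence, for large $\Omega$,
\begin{equation}\label{tail}
 b\widehat\sigma+\widehat\sigma'\le0\quad\mbox{outside }(-r_1,r_0),\qquad\forall b\in J .
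\end{equation}
Moreover, $\int(1+|\omega|^3)|\sigma-\sigma_0|\,d\omega$ is small when $\eta$ is small and
$\Omega$ is large. So $\widehat\sigma$ can be made arbitrarily close to $\gamma$ in
$C^3(\R)$.

Let $P:=2\pi m/\Omega$. Since $\widehat\sigma$ and $\widehat\sigma'$ are $O(s^{-2})$, the
Poisson summation formula
\[
 \widetilde k(s):=\frac\Omega m\sum_{|j|\le m}\sigma\Big(\frac{j\Omega}m\Big)
 \cos\frac{j\Omega s}m=\sum_{j\in\mathbb Z}\widehat\sigma(s+jP)
\]
holds and may be differentiated once termwise. By \eqref{tail}, the second expression gives
$b\widetilde k+\widetilde k'\le0$ on $[r_0,P-r_1]$ for $b\in J$. The first expression is a
Riemann sum, so $\widetilde k\to\widehat\sigma$ in $C^3$ on compact sets as $m\to\infty$.
Finally, set
\[
 k(s):=\widetilde k(\nu s)/\widetilde k(0),\qquad
 \nu:=\big(-\widetilde k(0)/\widetilde k''(0)\big)^{1/2}.
\]
This is a kernel of degree $m$ with $k''(0)=-1$. Fix $\eta$ small and then $\Omega$ large.
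For all large $m$ we then have $\nu\in[\frac12,2]$ and
$\|k-\gamma\|_{C^3[-R,R]}\le\delta$. If $b\in I$, then $b/\nu\in J$, and so $bk+k'\le0$ on
$[2r_0,(P-r_1)/2]$. For large $m$ this interval contains $[s_0,cm]$ with
$c:=\pi/(2\Omega)$.
\end{proof}

\end{document}
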